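\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\hT}{\widehat{T}}
\newcommand{\hf}{\widehat{f}}
\newcommand{\hH}{\widehat{H}}
\newcommand{\Bt}{B_{\textnormal{train}}}
\newcommand{\One}[1]{\mathbf{1}\{#1\}}
\newcommand{\KL}{\textnormal{KL}}
\allowdisplaybreaks

\title{How Many Labels Does It Take to Test Algorithmic Stability?\\ Limits in a Partially Black-Box Setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

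\begin{document}
\maketitle

\begin{abstract}
Certifying that a black-box regression algorithm is $(\epsilon,\delta)$-stable at sample size $n$ takes order $n/\delta$ labeled data points, however much computation is available. Luo and Barber asked what changes when part of the algorithm is known, as when black-box features are passed to a simple regression. We answer this question for an arbitrary unsupervised feature learner followed by ridge regression with penalty $\lambda$. Order $n/\delta$ data points and order $n/\delta$ computation are still necessary. The number of \emph{labels} needed, however, falls to
\[
\frac{n\,\delta^{-1/k}}{\max\{1,\lambda\epsilon^2\}},\qquad k=\lfloor\lambda\epsilon/4\rfloor+1.
\]
Our upper and lower bounds match up to logarithmic factors, outside narrow windows at the jumps of $k$. When $\lambda$ is proportional to $n$ and $\epsilon$ is not too small, the answer is of exact order $\log(1/\delta)/\epsilon^2$, with no dependence on $n$. We also prove an unconditional statistical--computational gap. When $\lambda\epsilon^2$ is small, saving more than a constant factor in labels multiplies the required budget by about $1/(\lambda\epsilon^2)$.
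\end{abstract}

\section{Introduction}\label{sec:intro}

For data in $\cX\times[0,1]$, many regression algorithms are a composition of two maps,
\[
\cA:\quad \{(X_i,Y_i)\}_{i\in[n]}\ \longmapsto\ \{(\phi(X_i),Y_i)\}_{i\in[n]}\ \longmapsto\ \hf_n .
\]
The first map learns features $\phi:\cX\to\R^d$ from $X_1,\dots,X_n$, for instance with an autoencoder or by self-supervised training. The second fits a ridge regression on these features. We would like to know whether $\cA$ is \emph{stable}, meaning that deleting one training point rarely changes a prediction by much. Stability yields generalization bounds \citep{BE02} and coverage guarantees for the jackknife \citep{BCRT21}. Ridge regression on fixed bounded features is stable \citep{BE02}. The composition need not be, since deleting a point can change $\phi$ completely.

One can enforce stability by bagging \citep{SBW24}, but this changes the algorithm. The alternative is to run the algorithm on data and test whether it is stable. \citet{KB23} showed that this is expensive when nothing is known about $\cA$. To certify that large changes have probability at most $\delta$, one needs order $n/\delta$ labeled points, and sample splitting is essentially optimal. \citet{LB24} separated this hardness into three limits, due to the number of responses, the number of covariates, and the computational budget. They proposed as an open direction the \emph{partially black-box} setting, with black-box features followed by a simple regression as the example.

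Their limit for responses is proved with an algorithm that becomes unstable whenever one rare response value appears. A ridge regression cannot behave in this way. On the other hand, the feature learner is still arbitrary, and it may encode any amount of prior information about the labels. This raises the question we study: which of the three limits survive when the regression step is known, and what replaces those that do not?

\subsection{Overview of contributions}
We show that the limits for covariates and for computation survive, and we determine what replaces the limit for responses. As the penalty grows, the number of labels needed descends through $n/\delta$, $n/\delta^{1/2}$, $n/\delta^{1/3},\dots$, stays near $n$ over a long range, and then falls below $n$. The tests that achieve these rates are valid for every feature learner and every distribution. We also show that in the intermediate range, labels can be saved only by spending much more computation than sample splitting does.

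\paragraph{Organization.} Section~\ref{sec:setup} sets up the testing problem. Section~\ref{sec:main} states the lower bounds and the matching upper bounds, and Section~\ref{sec:discussion} discusses what remains open. The lower bounds are proved in Section~\ref{sec:proof}. The tests are analyzed in the Appendix.

\section{Background and problem setup}\label{sec:setup}

Fix $d\ge1$. A \emph{feature learner} $\cF$ takes any number of points $x_1,\dots,x_m\in\cX$ and a seed $\xi\in[0,1]$, and returns a map $\phi$ from $\cX$ to the Euclidean unit ball of $\R^d$. We require only that $\cF$ is symmetric in the points and jointly measurable. Given responses $y\in[0,1]^m$, the fitted model is
\begin{equation}\label{eq:ridge}
\hf(x)=\phi(x)^\top(\Phi^\top\Phi+\lambda I)^{-1}\Phi^\top y,
\end{equation}
where $\Phi$ has rows $\phi(x_i)^\top$. The penalty $\lambda$ is known. It is not normalized by the sample size, so a constant penalty on the \emph{average} squared loss corresponds to $\lambda\asymp n$.

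\subsection{Stability and the testing problem}

Let $(X_i,Y_i)_{i\in[n+1]}$ be i.i.d.\ from $P$, and let $\xi\sim\textnormal{Unif}[0,1]$ be independent of the data. Run both steps on the first $n$ points to get $\hf_n$, and on the first $n-1$ points to get $\hf_{n-1}$, with the same seed. Write
\[
\Delta=\hf_n(X_{n+1})-\hf_{n-1}(X_{n+1}),\qquad \delta^*_\epsilon=\bbP\{|\Delta|>\epsilon\}.
\]
We use the same notion of stability as \citet{KB23} and \citet{LB24}.

\begin{Definition}[Stability]
The pair $(\cF,P)$ is $(\epsilon,\delta)$-stable at sample size $n$ if $\delta^*_\epsilon\le\delta$.
\end{Definition}

The prediction \eqref{eq:ridge} is linear in $y$. Each coefficient is at most $1/\lambda$ in absolute value. By the singular value decomposition of $\Phi$, the coefficient vector has norm at most $\sup_{s\ge0}s/(s^2+\lambda)=1/(2\sqrt\lambda)$. Therefore
\begin{equation}\label{eq:weights}
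\Delta=\sum_{i=1}^n w_iY_i,\qquad \|w\|_\infty\le\frac2\lambda,\qquad \|w\|_2^2\le\frac1\lambda,
\end{equation}
where $w$ can be computed from $X_1,\dots,X_{n+1}$ and $\xi$ by two calls to $\cF$.

\subsection{Partially black-box tests with computational constraints}\label{sec:tests}

The analyst has a labeled sample $\cD_\ell$ of $N_\ell$ i.i.d.\ points from $P$, and an independent unlabeled sample $\cD_u$ of $N_u$ i.i.d.\ points from the marginal $P_X$. The next definition adapts Definition~2 of \citet{LB24} to the case where only $\cF$ is unknown.

\begin{Definition}[Partially black-box test]
A test with budget $\Bt$ makes finitely many calls to $\cF$. In each call it submits any points and any seed, and receives the entire map $\phi$. Its choices may depend on $\cD_\ell$, $\cD_u$, earlier answers, and internal randomness. The sizes of the submitted data sets must sum to at most $\Bt$. All other computation is free. The test then returns $\hT\in\{0,1\}$, where $1$ means that stability is certified.
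\end{Definition}

\begin{Definition}[Sufficient resources]
The triple $(N_\ell,N_u,\Bt)$ is \emph{sufficient} if some test using at most these resources satisfies
\begin{align*}
\bbP\{\hT=1\}&\le\alpha &&\text{for every $(\cF,P)$ that is not $(\epsilon,\delta)$-stable},\\
\bbP\{\hT=1\}&\ge1-\alpha &&\text{for every $(\cF,P)$ that is $(\epsilon/2,\delta/2)$-stable}.
\end{align*}
The \emph{label complexity} $N_\ell^*$ is the smallest $N_\ell$ that appears in a sufficient triple.
\end{Definition}

Sample splitting computes order $1/\delta$ independent copies of $\Delta$, so it is sufficient to have order $n/\delta$ of each resource.

\paragraph{An example of a test.} The following test reuses one small labeled sample of size $\ell\le n$.
\begin{itemize}
\item In each of $R$ rounds, place the labeled points at distinct uniformly random positions, forming a set $I\subseteq[n]$. Use fresh unlabeled points for the other positions and for the test point, and draw a fresh seed. Compute $w$ and
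\[
\widehat\Delta=\frac n\ell\sum_{i\in I}w_iY_i .
\]
\item Return $1$ if $|\widehat\Delta|>3\epsilon/4$ in at most $3\delta R/4$ rounds.
\end{itemize}

\paragraph{Conventions.} Throughout, we assume
\begin{equation}\label{eq:standing}
0<\alpha\le\tfrac1{10},\qquad 0<\epsilon\le\tfrac18,\qquad 0<\delta\le\tfrac1{20},\qquad 0<\lambda\le n,\qquad n\ge256\log(1/\delta).
\end{equation}
We take $\cX=\R$, although the upper bounds hold on any measurable space. The letters $c$ and $C$ denote positive constants that depend only on $\alpha$ and may change between appearances. We write $L=\log(1/\delta)$ and $\Lambda=\log(n/\delta)$.

\section{Main results on testing stability with black-box features}\label{sec:main}

Define the integers
\[
k=\Big\lfloor\frac{\lambda\epsilon}{4}\Big\rfloor+1,\qquad k'=\Big\lfloor\frac{\lambda\epsilon}{4-2\epsilon}\Big\rfloor+1 .
\]
By \eqref{eq:weights}, at least $k$ labels must be changed to move $|\Delta|$ from at most $\epsilon/2$ to above $\epsilon$. We will see that $k'$ changes can be enough. The two integers are equal unless $\lambda\epsilon/4$ lies in the narrow window $[(1-\epsilon/2)k,\,k)$.

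\begin{Theorem}\label{thm:lower}
Every sufficient triple $(N_\ell,N_u,\Bt)$ satisfies the following.
\begin{itemize}
\item (limits inherited from the black-box setting)
\begin{equation}\label{eq:inherited}
N_\ell+N_u\ge\frac{cn}{\delta}\qquad\text{and}\qquad \Bt\ge\frac{cn}{\delta}.
\end{equation}
\item (statistical limit due to noisy labels)
\begin{equation}\label{eq:noisy}
N_\ell\ge cn\min\Big\{1,\frac{L}{\lambda\epsilon^2}\Big\}.
\end{equation}
\item (statistical limit due to rare labels)
\begin{equation}\label{eq:rare}
N_\ell\ge\frac{cn}{k'}\,\delta^{-1/k'}.
\end{equation}
\item (computational limit on saving labels)
\begin{equation}\label{eq:tradeoff}
N_\ell\ge\frac{cn}{\delta}\qquad\text{or}\qquad \Bt\ge\frac{cn}{\delta}\cdot\frac{1}{\lambda\epsilon^2\Lambda}.
\end{equation}
\end{itemize}
\end{Theorem}

The first item follows from the constructions of \citet{KB23} and \citet{LB24}. The other three arise in different ways.
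\begin{itemize}
\item In \eqref{eq:noisy}, the seed selects one of about $1/\delta$ features. The test must rule out a small correlation between the response and each of them.
\item In \eqref{eq:rare}, instability needs $k'$ training points from a region whose labels the analyst has never seen. This happens with probability $\delta$ once the region has mass about $k'\delta^{1/k'}/n$.
\item In \eqref{eq:tradeoff}, the feature learner knows the labels and cancels their effect exactly, except in one rare region. To an analyst who lacks the labels, each call is a noisy linear measurement, and many calls are needed to find the region.
\end{itemize}

\paragraph{Nearly matching bounds.} The next result shows how closely these limits can be approached.

\begin{Theorem}\label{thm:upper}
The following triples are sufficient.
\begin{itemize}
\item[(a)] If $\lambda\epsilon^2\ge CL^2$,
\[
N_\ell=\frac{CnL}{\lambda\epsilon^2},\qquad N_u=\frac{Cn}{\delta},\qquad \Bt=\frac{Cn}{\delta}.
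\]
\item[(b)] For every integer $K$ with $1\le K\le\min\{k,L\}$,
\[
N_\ell=CK^5\Lambda\, n\,\delta^{-1/K},\qquad N_u=CK^5\Lambda\,\frac n\delta,\qquad \Bt=(CK^4\Lambda n)^K\delta^{-(K+1)/2}.
\]
\item[(c)] If $\lambda\epsilon\ge C\Lambda$ and $\lambda\epsilon^2\le1$, then for every $S$ with $2\le S\le\delta^{-1/2}$,
\[
N_\ell=\frac{C\Lambda}{S}\cdot\frac n\delta,\qquad N_u=C\Lambda\,\frac n\delta,\qquad \Bt=\frac{CS\Lambda^3}{\lambda\epsilon^2}\cdot\frac n\delta .
\]
\end{itemize}
\end{Theorem}

Part (a) is achieved by the test of Section~\ref{sec:tests}. By \eqref{eq:inherited} and \eqref{eq:noisy}, this test is optimal up to constants in labels, total data and budget simultaneously. For $\lambda\asymp n$, it uses order $\log(1/\delta)/\epsilon^2$ labels, however large $n$ is.

Parts (b) and (c) use a different idea. Reveal the training points one at a time, and follow the conditional probability of instability. To climb from $\delta$ to $1$, it must cross $K-1$ thresholds whose ratios are about $\delta^{-1/K}$. We search the \emph{unlabeled} data for the points that cause these crossings, and leave their labels undetermined. Since $K\le k$, this changes $\Delta$ by at most $\epsilon/2$. Labeled data are then needed only between consecutive thresholds, which takes about $\delta^{-1/K}$ data sets.

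Together, the two theorems give the label complexity.

\begin{Corollary}\label{cor}
Let $\psi(j)=n\delta^{-1/j}/\max\{1,\lambda\epsilon^2\}$. Then
\[
cL^{-1}\,\psi(k')\ \le\ N_\ell^*\ \le\ CL^7\Lambda\,\psi(k).
\]
\end{Corollary}

\paragraph{Can computation replace labels?} Suppose the budget is of order $n/\delta$, as for sample splitting. If $\lambda\epsilon^2\Lambda$ is small enough, then \eqref{eq:tradeoff} forces $N_\ell\ge cn/\delta$, although Corollary~\ref{cor} may allow far fewer labels at a larger budget. Table~\ref{tab} illustrates this gap. Part (c) locates the budget at which savings begin. Under its conditions and for $\delta\le c/\Lambda^2$, take $S$ to be a large multiple of $\Lambda$. The resulting test violates the first inequality in \eqref{eq:tradeoff}, and its budget is within a factor $C\Lambda^5$ of the second.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
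Tolerance & Labels, unrestricted budget & Labels, budget of order $n/\delta$\\
\midrule
$\epsilon=t/n$, \ $t>0$ fixed & $n\,\delta^{-1/(\lfloor t/4\rfloor+1)}$ & $n/\delta$\\
$\epsilon=n^{-b}$, \ $1/2<b<1$ & $n$ & $n/\delta$\\
$\epsilon=n^{-b}$, \ $0<b<1/2$ & $\epsilon^{-2}$ & $\epsilon^{-2}$\\
\bottomrule
\end{tabular}
\caption{Necessary and sufficient numbers of labels, up to logarithmic factors, when $\lambda=n\to\infty$ and $\delta$ is a fixed negative power of $n$. For a fully black-box algorithm, every entry would be $n/\delta$.}
\label{tab}
\end{table}

\paragraph{Comparison with existing work.} For an infinite response space, Theorem~1 of \citet{LB24} bounds the power of any test that is valid over all algorithms by
\[
\alpha\Big(\frac{1-\delta_\epsilon^*}{1-\delta}\Big)^{\min\{N_\ell,\Bt\}/n}.
\]
The dependence on $N_\ell$ is due to \citet{KB23}, and \citet{LB24b} prove related limits for testing the risk of an algorithm. Theorem~\ref{thm:upper} shows that this dependence on $N_\ell$ does not extend to algorithms of the form \eqref{eq:ridge}, and Theorem~\ref{thm:lower} shows how much of it does. In the bounds of \citet{LB24}, computation can make up for missing data only by searching through a finite space. Here it does so even though both spaces are uncountable. We are not aware of earlier bounds for the partially black-box problem.

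Unlabeled data are known to improve the asymptotic variance of U-statistics of fixed order \citep{KWBN24}. Our target is a small probability that depends on $n+1$ observations, and the improvement is in the rate. The tests in parts (b) and (c) build on multilevel splitting for rare events \citep{KH51,GHSZ99}. What we add is the use of unlabeled points at the crossings, together with a recursion that estimates the level function, so that nothing has to be assumed about the event. The last step in the proof of \eqref{eq:tradeoff} is an information bound for adaptive linear measurements, in the manner of \citet{ACD13}.

\section{Discussion}\label{sec:discussion}

Knowing the regression step does not reduce the total data or the computation needed to certify stability. It can greatly reduce the number of labels, and two quantities decide by how much. The first, $\lambda\epsilon$, measures how many labels must act together to cause instability. The second, $\lambda\epsilon^2$, decides whether a random subset of the labels can stand in for all of them. It matters that the features are learned without labels. If $\cF$ can read the responses, order $n/\delta$ labels are again necessary (Section~\ref{sec:inherited}).

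Three questions remain open. First, we have not removed the logarithmic factors in Corollary~\ref{cor} or closed the windows where $k\ne k'$. Because of the factor $\Lambda$, part (b) of Theorem~\ref{thm:upper} improves on sample splitting only when $1/\delta$ exceeds a power of $\log n$. Second, the budget in part (b) is polynomial for each fixed $K$, but only quasi-polynomial at $K\approx L$, where about $n$ labels are used. We do not know whether a polynomial budget is enough there. Third, Lemma~\ref{lem:split} below makes no use of linearity, and it would be interesting to find matching lower bounds for other regression steps.

\section{Proof of Theorem \ref{thm:lower}}\label{sec:proof}

Each bound compares stable pairs $(\cF,P)$ with unstable ones. For a sufficient triple, the probability of $\{\hT=1\}$ differs by at least $1-2\alpha\ge0.8$ between any mixture of $(\epsilon/2,\delta/2)$-stable pairs and any mixture of pairs that are not $(\epsilon,\delta)$-stable.

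All of our feature learners use a single coordinate of $\R^d$, and return $\phi\equiv0$ on every input for which nothing else is specified. From Section~\ref{sec:noisy} on, $X\sim\textnormal{Unif}[0,1]$, so $X_1,\dots,X_{n+1}$ are almost surely distinct. The following lemma then lets us prescribe the weights in \eqref{eq:weights}.

\begin{Lemma}\label{lem:gadget}
Let $x_1,\dots,x_m$ be distinct, let $\sigma\in\{\pm1\}$, and let $u\in[-1,1]^m$ satisfy $\|u\|_2^2\le s$. There is a map $\phi:\cX\to[-1,1]$ for which
\[
\hf(x)=\frac{\sigma\langle u,y\rangle}{\lambda+s}\qquad\text{for all $y$ and all }x\notin\{x_1,\dots,x_m\}.
\]
\end{Lemma}
\begin{proof}
Set $\phi(x_i)=u_i$, set $\phi=\sigma(\lambda+\|u\|_2^2)/(\lambda+s)$ elsewhere, and substitute in \eqref{eq:ridge}.
\end{proof}

In particular, let $v\in[-1,1]^n$ be a function of $n$ distinct inputs and the seed, whose entries are permuted when the inputs are. Apply the lemma at size $n$ with $u=\sqrt{\lambda/n}\,v$, $s=\lambda$ and $\sigma=1$. This gives a symmetric feature learner with $\hf_{n-1}\equiv0$ and
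\begin{equation}\label{eq:realize}
\Delta=\frac{1}{2\sqrt{n\lambda}}\sum_{i=1}^n v_iY_i\qquad\text{almost surely}.
\end{equation}

\subsection{Inherited limits: covariates and calls}\label{sec:inherited}

Let $P$ have $X\sim\textnormal{Unif}[0,1]$ and $Y=1$. Let $\cF_0$ always return $\phi\equiv0$, so that $\Delta=0$. We modify $\cF_0$ to return $\phi\equiv1$ on inputs of size $n$ that meet a trigger condition. On such inputs, $\Delta=n/(n+\lambda)\ge1/2>\epsilon$. Draw $t\sim\textnormal{Unif}[0,1]$.

First let the trigger be that the seed lies in $[t,t+2\delta]$ modulo $1$. Then $\delta^*_\epsilon=2\delta$. A run of the test on $\cF_0$ makes at most $\Bt/n$ calls of size $n$, so it meets the trigger with probability at most $2\delta\Bt/n$. If it does not, the run on the modified learner is identical. Hence $2\delta\Bt/n\ge0.8$.

Next let the trigger be that $t$ is one of the inputs, and mix into $P_X$ an atom of mass $2\delta/n$ at $t$. Then $\delta_\epsilon^*\ge1-e^{-2\delta}>\delta$. A run on $(\cF_0,P)$ almost surely never submits $t$. The data under the two distributions can be coupled to differ with probability at most $2\delta(N_\ell+N_u)/n$, so this quantity is at least $0.8$. This proves \eqref{eq:inherited}.

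If $\cF$ could read the responses, we could put the trigger and the atom at a random response value in $[1/2,1]$. The same argument would then give $2\delta N_\ell/n\ge0.8$.

\subsection{Statistical limit: noisy labels}\label{sec:noisy}

Let $J=\lfloor1/(2\delta)\rfloor$. Let $r_1(X),\dots,r_J(X)$ be the first $J$ binary digits of $X$, coded as independent signs. Set
\[
\rho^2=\frac{\max\{64\lambda\epsilon^2,\,256L\}}{n},
\]
which is at most $1$ by \eqref{eq:standing}. The seed selects a uniform index $A\in[J]$, and we take $v_i=(8\epsilon/\rho)\sqrt{\lambda/n}\,r_A(X_i)\in[-1,1]$. By \eqref{eq:realize},
\[
\Delta=\frac{4\epsilon}{\rho}\cdot\frac1n\sum_{i=1}^n r_A(X_i)Y_i .
\]
For any law of the labels, Hoeffding's inequality gives
\[
\bbP\big\{|\Delta-\bbE[\Delta\mid A]|>\epsilon/2\ \big|\ A\big\}\le2e^{-n\rho^2/128}\le2\delta^2\le\delta/2 .
\]

Under $P_0$, let $Y\sim\textnormal{Bernoulli}(1/2)$ be independent of $X$. Then $\bbE[\Delta\mid A]=0$, so the pair is $(\epsilon/2,\delta/2)$-stable. Under $P_a$, for $a\in[J]$, let $Y\mid X\sim\textnormal{Bernoulli}((1+\rho r_a(X))/2)$. Then $\bbE[\Delta\mid A=a]=2\epsilon$, so $\delta^*_\epsilon\ge(1-\delta/2)/J>\delta$.

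All of these pairs share $\cF$ and $P_X$, so only $\cD_\ell$ can distinguish them. The likelihood ratios $dP_a/dP_0=1+\rho r_a(X)(2Y-1)$ have inner products $1+\rho^2\One{a=a'}$ in $L^2(P_0)$. Hence
\[
\chi^2\Big(\frac1J\sum_{a=1}^JP_a^{N_\ell}\ \Big\|\ P_0^{N_\ell}\Big)=\frac{(1+\rho^2)^{N_\ell}-1}{J}.
\]
Total variation distance is at most $\sqrt{\chi^2}/2$, so this divergence must exceed $1$. Thus $N_\ell\rho^2\ge\log(1+J)\ge L/2$, which is \eqref{eq:noisy}.

\subsection{Statistical limit: rare labels}

Write $j=k'$. If $\delta^{1/j}>1/5$, then \eqref{eq:rare} follows from \eqref{eq:noisy}, because $j\ge\max\{1,\lambda\epsilon^2\}$. So assume that $\delta^{1/j}\le1/5$. Then $j\le L\le n/256$. Define
\[
m=\Big\lfloor\frac{n-1}{j}\Big\rfloor-1\ge\frac n{2j},\qquad p=\frac{5\delta^{1/j}}{m}\le\frac1m\le\frac12,\qquad y_0=\frac{\epsilon(\lambda+2j)}{4j}.
\]
The definition of $k'$ gives $y_0<1$.

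On distinct inputs, let $u_i=1$ if $x_i$ is among the $j$ smallest inputs in $[0,p]$ or among the $j$ smallest inputs in $(p,1]$, and let $u_i=0$ otherwise. Apply Lemma~\ref{lem:gadget} with $s=2j$, taking $\sigma=1$ at size $n$ and $\sigma=-1$ at size $n-1$. Let $Y=y_0$ when $X>p$. When $X\le p$, let $Y=0$ under $P_0$ and $Y=1$ under $P_1$.

Under $P_0$, we have $0\le\Delta\le2jy_0/(\lambda+2j)=\epsilon/2$, so the pair is $(\epsilon/2,0)$-stable. Under $P_1$, suppose that each of the two intervals contains at least $j$ of the first $n-1$ points. Then
\[
\Delta=\frac{2j(y_0+1)}{\lambda+2j}>\frac{4jy_0}{\lambda+2j}=\epsilon .
\]
This happens if the first $j$ points lie in $(p,1]$ and each of the next $j$ blocks of $m$ points meets $[0,p]$. Since $mp\le1$,
\[
\delta^*_\epsilon\ge(1-p)^j\big(1-(1-p)^m\big)^j\ge(mp/4)^j>\delta .
\]
Again $\cF$ and $P_X$ are shared, and the labeled samples are within total variation distance $N_\ell p$. So $N_\ell\ge0.8/p$, which is \eqref{eq:rare}.

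\subsection{Computational limit: the cost of saving labels}

The proof has three steps. We construct feature learners that cancel the labels, draw the labels at random, and bound the information that the calls can reveal.

\paragraph{Step 1: construction.} Divide $[0,1/4)$ into $D=\lfloor n/(8\delta)\rfloor$ equal cells. Each cell has mass $q$, where $2\delta\le nq\le4\delta$. Call every point outside $[0,1/4)$ an \emph{anchor}. For $\mu\in[0,1]^D$, let $P_\mu$ give the label $\mu_j$ to points in cell $j$, and the label $1$ to anchors.

For $\nu\in\R^D$, define $\cF_\nu$ through \eqref{eq:realize} as follows. Given $n$ distinct inputs, let $z\in\mathbb Z^D$ count the inputs in each cell, and let $n_0$ be the number of anchors. If $n_0\ge n/2$ and $|\langle z,\nu\rangle|\le n_0$, set
\[
v_i=\begin{cases}-\langle z,\nu\rangle/n_0,& x_i\text{ is an anchor},\\ 1,&\text{otherwise},\end{cases}
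\qquad\text{so that under $P_\mu$,}\qquad \Delta=\frac{\langle z,\mu-\nu\rangle}{2\sqrt{n\lambda}}.
\]
In all other cases set $v=0$. The pair $(\cF_\mu,P_\mu)$ has $\Delta=0$ almost surely.

Let $a=3\epsilon\sqrt{n\lambda}\le n/2$, and let $e_j$ be the $j$th basis vector. We claim that $(\cF_{\nu},P_\mu)$ is not $(\epsilon,\delta)$-stable when $\nu=\mu-ae_j$. If $z_j=1$ and $n_0\ge n/2$, then $-a\le\langle z,\nu\rangle\le n-n_0$, and so $\Delta=3\epsilon/2$. We have $\bbP\{z_j=1\}\ge nq(1-nq)\ge1.6\delta$. Given $z_j=1$, the other $n-1$ points are anchors independently, each with probability at least $3/4$. Since $n\ge256$, Hoeffding's inequality gives $n_0\ge n/2$ with conditional probability at least $0.9$. Hence $\delta_\epsilon^*\ge1.44\delta$.

\paragraph{Step 2: random labels.} Draw $\mu_1,\dots,\mu_D$ independently from $N(1/2,s^2)$, where $s^{-2}=8\log(40D)$. Then $\mu\in[0,1]^D$ with probability at least $0.95$. On the remaining event, define $P_\mu$ by clipping the labels to $[0,1]$. Let $Q_0$ be the law of a run of the test on $(\cF_\mu,P_\mu)$, and let $Q_j$ be its law on $(\cF_{\mu-ae_j},P_\mu)$. By Step 1,
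\begin{equation}\label{eq:gap}
Q_0\{\hT=1\}-Q_j\{\hT=1\}\ge0.7\qquad\text{for every }j\in[D].
\end{equation}

\paragraph{Step 3: information in the calls.} Let $I$ be the set of cells that contain a labeled point, so that $|I|\le N_\ell$. Condition on all sampled covariates, on the internal randomness of the test, and on $\mu_I$. These have the same law under every $Q_j$, and they determine the data. Write $Q'_j$ for the conditional laws.

Under $Q'_0$, and under $Q'_j$ for $j\notin I$, we have $\nu_I=\mu_I$. The vector $\nu_{I^c}$ is Gaussian with covariance $s^2$ times the identity, and its mean under $Q'_j$ is shifted by $-ae_j$. A call of size $n$ depends on $\nu$ only through $\langle z,\nu\rangle$, and other calls do not depend on $\nu$ at all. The output of the test is therefore a function of $R=\lfloor\Bt/n\rfloor$ adaptively chosen linear measurements of $\nu_{I^c}$.

By the Gram--Schmidt process, we may assume that the measurement vectors $b_1,\dots,b_R$ are orthogonal and have norm $1$ or $0$. Given the earlier answers, the answer to a unit vector $b_r$ is Gaussian with variance $s^2$, and its means under $Q_0'$ and $Q_j'$ differ by $a\,b_{r,j}$. The chain rule for the sequence of answers gives
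\[
\sum_{j\notin I}\KL(Q_0'\,\|\,Q_j')=\frac{a^2}{2s^2}\,\bbE_{Q_0'}\sum_{r=1}^R\sum_{j\notin I}b_{r,j}^2\le\frac{a^2R}{2s^2}.
\]
Now average \eqref{eq:gap} over $j$. Conditionally, bound the terms with $j\in I$ by $1$, and bound the rest by the Pinsker and Cauchy--Schwarz inequalities. This yields
\[
0.7\le\frac{N_\ell}{D}+\sqrt{\frac{a^2R}{4s^2D}} .
\]
So either $N_\ell\ge D/5$ or $R\ge s^2D/a^2$. In the second case,
\[
\Bt\ge nR\ge\frac{D}{72\,\lambda\epsilon^2\log(40D)} .
\]
This proves \eqref{eq:tradeoff} and completes the proof of Theorem~\ref{thm:lower}.

\appendix

\section{Proof of Theorem \ref{thm:upper}(a)}

We need two lemmas. The first shows that a random subset of the labels is enough to approximate $\Delta$.

\begin{Lemma}\label{lem:bernstein}
Let $I\subseteq[n]$ be a uniformly random set of size $\ell$, independent of the data and the seed. For every $t>0$,
\[
\bbP\Big\{\Big|\sum_{i\in I}w_iY_i-\frac\ell n\Delta\Big|>t\Big\}\le2\exp\Big(-\frac{\lambda t^2}{2\ell/n+3t}\Big).
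\]
\end{Lemma}
\begin{proof}
Condition on the data and the seed. By \eqref{eq:weights}, the $n$ numbers $w_iY_i$ have mean $\Delta/n$ and variance at most $1/(n\lambda)$, and they lie within $4/\lambda$ of their mean. A convex function of a sample sum has no larger expectation under sampling without replacement than under sampling with replacement \citep[Theorem 4]{H63}. So Bernstein's inequality applies, and it gives the bound.
\end{proof}

The second lemma shows that it is harmless to reuse the same labeled points in every round. Its proof is a standard entropy argument, as in \citet{C84}.

\begin{Lemma}\label{lem:reuse}
Let $Z_1,\dots,Z_n$ be i.i.d.\ from $P$, and let $E$ be an event of probability $p>0$. Let $\pi$ be a uniformly random permutation, independent of $(Z_1,\dots,Z_n,\mathbf 1_E)$. For $1\le\ell\le n$,
\[
\bbE\,\big|\bbP\{E\mid Z_{\pi(1)},\dots,Z_{\pi(\ell)}\}-p\big|\le p\sqrt{\frac{2\log(1/p)}{\lfloor n/\ell\rfloor}} .
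\]
\end{Lemma}
\begin{proof}
Let $Q$ be the law of $(Z_{\pi(1)},\dots,Z_{\pi(n)})$ given $E$. It is exchangeable, and its density with respect to $P^n$ is at most $1/p$. Let $Q_\ell$ be its marginal on $\ell$ coordinates. Relative entropy with respect to a product measure is superadditive over disjoint blocks, so
\[
\lfloor n/\ell\rfloor\,\KL(Q_\ell\,\|\,P^\ell)\le\KL(Q\,\|\,P^n)\le\log(1/p).
\]
The conditional probability in the statement equals $p\,dQ_\ell/dP^\ell$. Pinsker's inequality finishes the proof.
\end{proof}

Let $\kappa=\alpha/40$. Run the test of Section~\ref{sec:tests} with $\ell=\lceil C_1nL/(\lambda\epsilon^2)\rceil$, where $C_1$ is a constant large enough that $2e^{-C_1L/34}\le\kappa\delta$. If $\lambda\epsilon^2\ge CL^2$ with $C$ large, then $\ell\le n$ and $2L/\lfloor n/\ell\rfloor\le\kappa^2$.

For the analysis, give the unlabeled points their unobserved labels. In any one round, the resulting data set is i.i.d.\ from $P$ and is independent of the random positions. Lemma~\ref{lem:bernstein} with $t=\ell\epsilon/(4n)$ gives
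\begin{equation}\label{eq:approx}
\bbP\{|\widehat\Delta-\Delta|>\epsilon/4\}\le2e^{-\lambda\ell\epsilon^2/(34n)}\le\kappa\delta .
\end{equation}
Let $\widehat q=\bbP\{|\widehat\Delta|>3\epsilon/4\mid\cD_\ell\}$.

Suppose first that $p=\delta^*_\epsilon>\delta$. Applying \eqref{eq:approx} and Lemma~\ref{lem:reuse} with $E=\{|\Delta|>\epsilon\}$ gives $\bbE(p-\widehat q)_+\le\kappa\delta+\kappa p\le2\kappa p$. By Markov's inequality, $\widehat q\ge0.9\delta$ with probability at least $1-\alpha/2$.

Suppose next that $p=\delta^*_{\epsilon/2}\le\delta/2$. Take $E=\{|\Delta|>\epsilon/2\}$ and use $p\sqrt{\log(1/p)}\le\delta\sqrt L$. The same two bounds give $\bbE(\widehat q-p)_+\le2\kappa\delta$; if $p=0$, only \eqref{eq:approx} is needed. So $\widehat q\le0.6\delta$ with probability at least $1-\alpha/2$.

Given $\cD_\ell$, the number of rounds with $|\widehat\Delta|>3\epsilon/4$ is $\textnormal{Binomial}(R,\widehat q)$. Take $R=\lceil C/\delta\rceil$. In either case, Chernoff's bound shows that comparing this count with $3\delta R/4$ adds at most $\alpha/2$ to the error probability. The test uses at most $(n+1)R$ unlabeled points and a budget of at most $2nR$.

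\section{Proof of Theorem \ref{thm:upper}(b) and (c)}

Both parts follow from one lemma, which we state in a general form. Let $U=(U_1,\dots,U_G)$ have independent entries, and call an independent copy of $U$ a \emph{path}. Each entry $u$ has a \emph{masked} version $u^\circ$, which is a fixed function of $u$. A \emph{masked path} is a path of which only the masked entries are observed.

Let $h$ be a $\{0,1\}$-valued function of $G$ entries, any of which may be masked. Assume that \emph{masking an entry never decreases $h$}. Write $U^A$ for $U$ with the entries in $A\subseteq[G]$ masked. For an integer $K\ge1$, put
\[
p_-=\bbE\,h(U),\qquad p_+=\bbE\max_{|A|\le K-1}h(U^A).
\]

\begin{Lemma}\label{lem:split}
Let $1\le K\le L$ and $1=\theta_0>\theta_1>\dots>\theta_K=\delta/2$. Let $\Gamma=C_0K^4\log(G/\delta)$, where $C_0$ is large enough depending on $\alpha$. There is a procedure that uses at most
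\[
2\Gamma\sum_{r=1}^K\frac{\theta_{r-1}}{\theta_r}\ \text{ paths},\qquad
\frac{8K\Gamma}{\delta}\ \text{ masked paths},\qquad
\frac{(12\Gamma)^KG^{K-1}}{\theta_1\cdots\theta_K}\ \text{ evaluations of }h,
\]
and has the following guarantee for every such $h$ and every law of the entries. If $p_-\ge0.9\delta$, it returns $0$ with probability at least $1-\alpha$. If $p_+\le0.6\delta$, it returns $1$ with probability at least $1-\alpha$.
\end{Lemma}

The lemma is proved in Appendix~\ref{app:split}. In both applications, masking deletes labels. A path uses $n$ labeled points and one unlabeled point, and a masked path uses $n+1$ unlabeled points. An evaluation of $h$ only requires computing $w$, which costs $2n-1$ units of budget.

\paragraph{Part (b).} Let $G=n+1$. For $i\le n$, let $U_i=(X_i,Y_i)$. Let $U_{n+1}=(X_{n+1},\xi)$, which masking leaves unchanged. Set $h=1$ if some choice of the missing labels in $[0,1]$ gives $|\Delta|>\epsilon$. Masking cannot decrease $h$, and $p_-=\delta^*_\epsilon$.

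By \eqref{eq:weights}, changing $K-1\le\lambda\epsilon/4$ labels moves $\Delta$ by at most $\epsilon/2$. Hence $p_+\le\delta^*_{\epsilon/2}$. Apply Lemma~\ref{lem:split} with $\theta_r=(\delta/2)^{r/K}$. Since $\Gamma\le CK^4\Lambda$ and $\theta_1\cdots\theta_K=(\delta/2)^{(K+1)/2}$, the resources are as stated.

\paragraph{Part (c).} Here we mask a whole group of points at once. Let $C_1$ be a large constant, assume that $\lambda\epsilon\ge C_1\Lambda$, and put $G_0=\lceil C_1\Lambda/(\lambda\epsilon^2)\rceil$. Then $G_0\ge4$ because $\lambda\epsilon^2\le1$. Also $G_0\le n$, because $C_1\Lambda/(\lambda\epsilon^2)\le1/\epsilon\le\lambda\le n$. Fix sizes $n_1,\dots,n_{G_0}$ that sum to $n$, with $1\le n_j\le2n/G_0\le n/2$.

For $j\le G_0$, let $U_j$ consist of $n_j$ labeled points. The last entry, with index $G=G_0+1$, consists of the test point, the seed, and a uniformly random permutation used to order the $n$ training points. Let $\Delta_j$ be the sum of $w_iY_i$ over group $j$. Call a labeling \emph{balanced} if
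\[
\Big|\Delta_j-\frac{n_j}{n}\Delta\Big|\le\frac\epsilon8\qquad\text{for all }j\le G_0 .
\]
The permutation is independent of the ordered data set, so Lemma~\ref{lem:bernstein} applies to each group. Both $1/G_0$ and $\epsilon$ are at most $\lambda\epsilon^2/(C_1\Lambda)$. The true labeling is therefore unbalanced with probability at most $2ne^{-C_1\Lambda/280}\le\delta/10$.

Set $h=1$ if some choice of the missing labels is balanced and gives $|\Delta|>\epsilon$. Masking cannot decrease $h$, and $p_-\ge\delta^*_\epsilon-\delta/10$. Now take two balanced labelings that differ only in group $j$, with values $\Delta$ and $\Delta'$. Since $\Delta-\Delta_j=\Delta'-\Delta_j'$, we get $(1-n_j/n)|\Delta-\Delta'|\le\epsilon/4$, and so $|\Delta-\Delta'|\le\epsilon/2$. For $K=2$, it follows that $p_+\le\delta^*_{\epsilon/2}+\delta/10$.

Apply Lemma~\ref{lem:split} with $K=2$ and $\theta_1=1/S$. Since $S\le\delta^{-1/2}$, the procedure uses at most $C\Lambda/(S\delta)$ paths, $C\Lambda/\delta$ masked paths, and $C\Lambda^2GS/\delta$ evaluations. This gives the stated resources.

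\section{Proof of Lemma \ref{lem:split}}\label{app:split}

A \emph{prefix} $\omega$ of length $t\in\{0,\dots,G\}$ lists values for the first $t$ entries, some of which may be masked. Define
\[
H(\omega)=\bbE\,h(\omega,U_{t+1},\dots,U_G).
\]
Define $H^{(j)}(\omega)$ in the same way, but with a maximum inside the expectation over all ways of masking at most $j$ of $U_{t+1},\dots,U_G$. Thus $H=H^{(0)}\le H^{(1)}\le\cdots$. For the empty prefix, $H(\varnothing)=p_-$ and $H^{(K-1)}(\varnothing)=p_+$. The assumption on $h$ gives
\begin{equation}\label{eq:mono}
H(\omega,u)\le H(\omega,u^\circ).
\end{equation}

Let $\eta=1/(11K)$, so that $e^{K\eta}<1.1$. Call a number $v\ge0$ \emph{$r$-accurate at $\omega$} if
\begin{equation}\label{eq:accurate}
H(\omega)\le e^{r\eta}\max\{v,\theta_r\}\qquad\text{and}\qquad v\le\max\{e^{r\eta}H^{(r-1)}(\omega),\theta_r\}.
\end{equation}
The value $v=H(\omega)$ is always $r$-accurate. We will construct estimators $\hH_1,\dots,\hH_K$ such that $\hH_r(\omega)$ is $r$-accurate with high probability.

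The procedure returns $1$ exactly when $\hH_K(\varnothing)\le3\delta/4$. Suppose that this value is $K$-accurate. Then it exceeds $0.8\delta$ if $p_-\ge0.9\delta$, and it is at most $0.66\delta$ if $p_+\le0.6\delta$. So the error guarantee follows once we show that $q_K\le\alpha$, where
\[
q_r=\sup_\omega\,\bbP\{\hH_r(\omega)\text{ is not $r$-accurate at }\omega\}.
\]

We use Chernoff's bound in the following form. Let $\bar V$ be an average of $m$ i.i.d.\ variables in $[0,b]$ with mean $\mu$. For $\theta>0$ and $0<\gamma\le1$, with probability at least $1-2\exp(-m\gamma^2\theta/(9b))$,
\begin{equation}\label{eq:chernoff}
\mu\le e^\gamma\max\{\bar V,\theta\}\qquad\text{and}\qquad \bar V\le\max\{e^\gamma\mu,\theta\}.
\end{equation}
The first inequality is trivial if $\mu\le\theta$, and otherwise follows from the multiplicative lower tail bound. The second follows from the upper tail bound, with $\max\{\mu,e^{-\gamma}\theta\}$ as an upper bound on the mean.

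\paragraph{Step 1: the estimators.} Let
\[
m_r=\lceil\Gamma\theta_{r-1}/\theta_r\rceil,\qquad M_r=\lceil1/\theta_r\rceil,\qquad b_r=5\theta_r/\eta .
\]
Each level has its own independent data. These are drawn once and reused for all prefixes.

Level $1$ has $m_1$ paths. We let $\hH_1(\omega)$ be the average of $h(\omega,U_{t+1},\dots,U_G)$ over these paths.

For $1\le r<K$, level $r+1$ has $m_{r+1}$ paths, each with its own $M_r$ masked paths. If $t=G$ or $\hH_r(\omega)>\theta_r$, set $\hH_{r+1}(\omega)=\hH_r(\omega)$. Otherwise, define the function $g=\hH_r\One{\hH_r>\theta_r}$ on prefixes. Take one path $U$, and let $\widetilde U^1,\dots,\widetilde U^{M_r}$ be the paths whose masked versions accompany it. Write $\omega_s=(\omega,U_{t+1},\dots,U_s)$, with $\omega_t=\omega$, and define
\begin{align*}
\tau&=\min\{s\in\{t+1,\dots,G\}:\ g(\omega_{s-1},U_s^\circ)>0\},\\
W&=\sum_{s=t+1}^G\One{\tau\ge s}\,\frac1{M_r}\sum_{i=1}^{M_r}g\big(\omega_{s-1},(\widetilde U^i_s)^\circ\big),
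\end{align*}
where $\tau=\infty$ if the set is empty. Let $\hH_{r+1}(\omega)$ be the average of $\min\{W,b_r\}$ over the $m_{r+1}$ paths. On prefixes of length $G$, every $\hH_r$ equals $h$.

The value $\hH_{r+1}(\omega)$ depends on $\hH_r$ only at $\omega$ and at the prefixes $(\omega_{s-1},U_s^\circ)$ and $(\omega_{s-1},(\widetilde U_s^i)^\circ)$. List all of these, for every path and every $s$, regardless of $\tau$. The list has length at most
\begin{equation}\label{eq:list}
1+m_{r+1}G(M_r+1)\le12\Gamma G/\theta_{r+1}.
\end{equation}
Multiplying these bounds by $m_1\le2\Gamma/\theta_1$ gives the stated number of evaluations of $h$. The other two counts follow from $m_r\le2\Gamma\theta_{r-1}/\theta_r$ and $m_{r+1}M_r\le8\Gamma/\delta$.

\paragraph{Step 2: reduction to an accurate inner estimator.} Let $q=2\exp(-\Gamma\eta^3/180)$. By \eqref{eq:chernoff} with $b=1$, $\gamma=\eta$ and $\theta=\theta_1$, we have $q_1\le q$. We will show that
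\begin{equation}\label{eq:recursion}
q_{r+1}\le(24\Gamma G/\delta)\,q_r+q .
\end{equation}
This gives $q_K\le(1+24\Gamma G/\delta)^Kq$. Since $\Gamma\eta^3=C_0K\log(G/\delta)/11^3$ and $K\le\log(G/\delta)$, the right side is at most $\alpha$ for large $C_0$.

Fix $\omega$. The list in \eqref{eq:list} depends only on the data of level $r+1$, so it is independent of $\hH_r$. Modify $\hH_r$ by replacing its value with that of $H$ at every prefix where it is not $r$-accurate. By a union bound over the list, this changes $\hH_{r+1}(\omega)$ with probability at most $(24\Gamma G/\delta)q_r$. Now condition on the data of levels $1,\dots,r$. We may then assume that $\hH_r$ is a fixed function that is $r$-accurate everywhere and equals $h$ on prefixes of length $G$. It remains to show that $\hH_{r+1}(\omega)$ fails to be $(r+1)$-accurate with probability at most $q$.

By \eqref{eq:accurate}, every prefix $\omega'$ satisfies
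\begin{align}
g(\omega')>0\quad&\Longrightarrow\quad e^{-r\eta}H(\omega')\le g(\omega')\le e^{r\eta}H^{(r-1)}(\omega'),\label{eq:above}\\
g(\omega')=0\quad&\Longrightarrow\quad H(\omega')\le2\theta_r.\label{eq:below}
\end{align}
If $t=G$, the estimate is exact. If $g(\omega)>0$, it is $(r+1)$-accurate by \eqref{eq:above}. So assume that $t<G$ and $g(\omega)=0$, and put $\mu=\bbE\min\{W,b_r\}$.

\paragraph{Step 3: an upper bound on $\mu$.} The event $\{\tau\ge s\}$ is determined by $U_{<s}=(U_1,\dots,U_{s-1})$. Given $U_{<s}$, the entries $\widetilde U_s^i$ and $U_s$ have the same law. So by \eqref{eq:above},
\[
\bbE W=\sum_{s}\bbE\big[\One{\tau=s}\,g(\omega_{s-1},U_s^\circ)\big]\le e^{r\eta}\sum_s\bbE\big[\One{\tau=s}\,H^{(r-1)}(\omega_{s-1},U_s^\circ)\big].
\]
Let $h^*$ be the maximum of $h(\omega,U_{t+1},\dots,U_G)$ over all ways of masking at most $r$ entries after position $t$. Masking entry $s$ and at most $r-1$ later entries is one such way, so $H^{(r-1)}(\omega_{s-1},U_s^\circ)\le\bbE[h^*\mid U_1,\dots,U_s]$. The events $\{\tau=s\}$ are disjoint, each is determined by $U_1,\dots,U_s$, and $\bbE h^*=H^{(r)}(\omega)$. Hence
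\begin{equation}\label{eq:muupper}
\mu\le e^{r\eta}H^{(r)}(\omega).
\end{equation}

\paragraph{Step 4: a lower bound on $\mu$.} By \eqref{eq:mono} and \eqref{eq:above}, we have $W\ge e^{-r\eta}W'$, where
\[
W'=\sum_{s=t+1}^G\One{\tau\ge s}\,\frac1{M_r}\sum_{i=1}^{M_r}H(\omega_{s-1},\widetilde U_s^i)\,\One{g(\omega_{s-1},(\widetilde U_s^i)^\circ)>0}.
\]
This variable involves unobserved entries and is used only in the analysis. Its conditional mean is $\bbE[W'\mid U]=\sum_sa_s$, where
\[
a_s=\bbE\big[H(\omega_s)\One{\tau=s}\ \big|\ U_{<s}\big].
\]

The process $H(\omega_s)$ is a bounded martingale. On $\{\tau=\infty\}$ it ends at zero, because there $h(\omega_G)\le h(\omega_{G-1},U_G^\circ)=g(\omega_{G-1},U_G^\circ)=0$; the first equality uses $\theta_r<1$. Optional stopping therefore gives
\begin{equation}\label{eq:potential}
\bbE\Big[\sum_{s'\ge s}a_{s'}\ \Big|\ U_{<s}\Big]=\One{\tau\ge s}\,H(\omega_{s-1})\le2\theta_r .
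\end{equation}
For $s=t+1$, the inequality is \eqref{eq:below} at $\omega$. For larger $s$, the event $\{\tau\ge s\}$ forces $g(\omega_{s-2},U_{s-1}^\circ)=0$, and we apply \eqref{eq:mono} and \eqref{eq:below}.

Taking $s=t+1$ in \eqref{eq:potential} shows that $\bbE W'=H(\omega)$. Next, $a_s$ is a nonnegative function of $U_{<s}$. The usual energy inequality for increasing processes thus gives
\[
\bbE\Big(\sum_sa_s\Big)^2\le2\sum_s\bbE\Big[a_s\sum_{s'\ge s}a_{s'}\Big]\le4\theta_rH(\omega).
\]
Given $U$, the variable $W'$ is a sum of independent terms in $[0,1/M_r]$, so $\textnormal{Var}(W'\mid U)\le\theta_r\sum_sa_s$. Altogether, $\bbE(W')^2\le5\theta_rH(\omega)$. Since $\min\{x,b\}\ge x-x^2/(4b)$,
\begin{equation}\label{eq:mulower}
\mu\ge e^{-r\eta}\,\bbE\min\{W',b_r\}\ge e^{-r\eta}\Big(1-\frac\eta4\Big)H(\omega)\ge e^{-(r+1/2)\eta}H(\omega).
\end{equation}

\paragraph{Step 5: conclusion.} Apply \eqref{eq:chernoff} to $\hH_{r+1}(\omega)$ with $m=m_{r+1}$, $b=b_r$, $\gamma=\eta/2$ and $\theta=\theta_{r+1}$. The exponent is $m_{r+1}\eta^3\theta_{r+1}/(180\theta_r)\ge\Gamma\eta^3/180$. Together with \eqref{eq:muupper} and \eqref{eq:mulower}, this shows that $\hH_{r+1}(\omega)$ is $(r+1)$-accurate with probability at least $1-q$. This proves \eqref{eq:recursion}, and hence the lemma.

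\section{Proof of Corollary \ref{cor}}

If $k'\le L$, the lower bound follows from \eqref{eq:rare}. Otherwise $\delta^{-1/k'}\le e$, and it follows from \eqref{eq:noisy}.

If $\lambda\epsilon^2\ge CL^2$, the upper bound follows from Theorem~\ref{thm:upper}(a). Otherwise, apply Theorem~\ref{thm:upper}(b) with $K=\min\{k,\lfloor L\rfloor\}$. Since $\delta^{-1/K}\le e^2\delta^{-1/k}$, we obtain $N_\ell^*\le CL^5\Lambda\,n\delta^{-1/k}\le CL^7\Lambda\,\psi(k)$.

\end{document}
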